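# The exact price of ignorance in the inverse kinetic Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost when mean field reconstruction of a kinetic Ising network ignores the hidden units, and we ask whether the self-consistent correction of Dunn and Battistin always has a solution. We treat independent centred Gaussian couplings of any strength $J_0$, zero external field, and a visible fraction $\phi\in(0,1)$ of $N\to\infty$ spins. Correlations are taken over repeated trials, at a time $N^{o(1)}$ after a uniformly random start. In this setting we prove an exact formula for the reconstruction error. The limiting squared correlation between inferred and true couplings is at least $1-\frac{4}{\pi^2}(1-\phi)$ at every coupling strength, and the constant is optimal. The correction, however, has a sharp phase transition. At late times and for $J_0>J_*\approx1.58$, there is a critical visible fraction at which the corrected couplings diverge and below which they do not exist. We also estimate $N$ and $J_0$ from the visible correlations, which gives the asymptotically best rescaling of the inferred couplings on both sides of the transition.

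## 1 Introduction

Large parallel recordings have made it routine to fit interaction models to the activity of neurons, genes and markets. The recorded units nearly always belong to a larger system, and the fit is usually carried out as if the remainder were absent. A standard test of this practice is the kinetic Ising model, in which $N$ spins $s_i=\pm1$ are updated independently and in parallel:
$$p(s_i(t+1)\mid s(t))=\tfrac12\,[1+s_i(t+1)\tanh H_i(t)],\qquad H_i(t)=\sum_jJ_{ij}s_j(t).\tag{1}$$
We take all the $J_{ij}$ to be independent centred Gaussians of variance $J_0^2/N$, and $s(0)$ to be uniformly random. Brackets denote the average over trajectories at fixed $J$. The magnetizations vanish by symmetry, so the equal-time and delayed correlations are $C(t)=\langle s(t)s(t)^T\rangle$ and $D(t)=\langle s(t+1)s(t)^T\rangle$.

Mézard and Sakellariou [1] found that, for large $N$, row $i$ of $DC^{-1}$ is $a(|J_i|^2)J_i$. Here $J_i$ is row $i$ of $J$ and, with $Dz$ the standard Gaussian measure,
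$$a(\Delta)=\int Dz\,[1-\tanh^2(z\sqrt\Delta)],\qquad G(\Delta):=\Delta\,a(\Delta)^2=\Big(\int Dz\,z\tanh(z\sqrt\Delta)\Big)^2.$$
The gain $a$ is strictly decreasing, while $G$ increases strictly from $0$ to $2/\pi$. We write
$$a_0=a(J_0^2),\qquad x=G(J_0^2)\in(0,2/\pi).$$

Hidden units have been approached in several ways. Their states can be inferred together with the couplings [3, 4], and their effect on measured interactions can be expanded in paths through the hidden network [5]. Simulations show that inference errors can persist with unlimited data in strongly recurrent circuits [6], although high-frequency correlations isolate direct connections in continuous-time spiking models [7]. For linear dynamics, the bias of regression on the visible units has been studied when the latent variables are few [8] and for diffusion on random graphs [9].

Dunn and Battistin [2] examined what happens in (1) when the hidden units are simply ignored. Label the $P$ visible spins by $s$ and the others by $\sigma$, and put $B=D_{ss}C_{ss}^{-1}$. The couplings $J^P$ inferred from the visible spins solve
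$$a(|J_i^P|^2)\,J_i^P=B_i.\tag{2}$$
Let $J^F$ be the solution of (2) when all spins are seen. The error splits as
$$J^P-J^F_{ss}=\Xi+\Gamma,\qquad \Gamma=J^F_{s\sigma}C_{\sigma s}C_{ss}^{-1},$$
where $\Xi$ is called the systematic term and $\Gamma$ the non-systematic term. To remove $\Xi$, they proposed the corrected couplings $J^C$, defined by
$$a\big(|J_i^C|^2+(N-P)\operatorname{var}(J^C)\big)\,J_i^C=B_i,\tag{3}$$
with $\operatorname{var}$ the empirical variance of the $P^2$ entries. They estimated $\Gamma$ at weak coupling. In simulations they saw the correction stop helping at strong coupling and heavy subsampling, in a way that resembled a phase transition.

In this paper we ask whether (3) has a solution at all. The answer depends on the exact size of $\Gamma$, which to our knowledge has not been computed. We find the limit $\gamma$ of $\|\Gamma\|_F^2/\|J_{ss}\|_F^2$ for every coupling strength and visible fraction (Theorem 1). We then prove
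$$\frac{\gamma}{1+\gamma}<\frac4{\pi^2}\,(1-\phi)$$
(Theorem 2). With probability tending to one, equation (3) is solvable if $x(1+\gamma)<2/\pi$ and has no solution if $x(1+\gamma)>2/\pi$ (Theorem 3).

**Setting.** Throughout, $J_0>0$ is fixed, the visible spins are the first $P$, and $P/N\to\phi\in(0,1)$. The observation time $t\ge1$ is either fixed or tends to infinity with $t=N^{o(1)}$. In the latter case limiting quantities carry the index $t=\infty$. Limits of random quantities are in probability, $\|\cdot\|$ is the operator norm, and $K$ denotes constants independent of $N$.

## 2 The mean field equations

Whether (3) is solvable depends on every row of $B$, so we need the mean field equations in operator norm. Put $M=a_0J$ and
$$\Sigma(0)=I,\qquad \Sigma(u+1)=(1-x)I+M\Sigma(u)M^T.\tag{4}$$
This recursion was obtained by physical arguments in [1, 10]. Analogous linear equivalents of rate networks were derived in [11–13], and we borrow from [11, 12] the splitting of each unit into a linear response and a residual.

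**Proposition 1.** *We have $\max_{u\le t+1}\|C(u)-\Sigma(u)\|\to0$ and $\|D(t)-M\Sigma(t)\|\to0$.*

Let $\psi(h)=\tanh h-a_0h$. We say that $f$ has rank $d$ if $\int Dz\,f^{(j)}(J_0z)=0$ for all $j<d$. The functions $\pm\tanh h$, $h^2-J_0^2$ and $\psi(h)$ have ranks $1$, $2$ and $3$. The first lemma is a variant of a moment bound of Taqqu [15].

**Lemma 1.** *Let $h_1,\dots,h_m$ be centred and jointly Gaussian, with variance $J_0^2$ and correlation coefficients $|q_{ll'}|\le q\le m^{-2}$ for $l\ne l'$. Let $f_1,\dots,f_n$ be among the functions just listed, with total rank $d$. For $l>n$ let $f_l=1+\xi_l\tanh$, with $\xi_l\in\{0,\pm1\}$. Let $Z(\theta)$ be the mean of $\prod_lf_l(h_l)$ when each $q_{ll'}$ is replaced by $\theta q_{ll'}$. Then, for $0\le\theta\le1$,*
$$|Z^{(k)}(\theta)|\le K(m^2q)^k,\qquad |Z(1)|\le K(m^2q)^{d/2},$$
*where $K$ depends only on $n$, $k$ and $J_0$.*

*Proof.* Differentiating in $\theta$ applies the operator $J_0^2\sum_{l<l'}q_{ll'}\partial_l\partial_{l'}$ under the expectation. Put
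$$\Upsilon=\prod_{l\le n}\cosh h_l\prod_{l>n}f_l(h_l).$$
Every derivative of $\tanh$ contains the factor $1-\tanh^2\le2(1\pm\tanh)$. Hence each derivative of order $2k$ of $\prod_lf_l$ is at most $K\Upsilon$ in absolute value, and $|\partial_l\partial_{l'}\Upsilon|\le4\Upsilon$ for $l\ne l'$. By Grönwall's inequality, the mean of $\Upsilon$ stays below $\exp(nJ_0^2/2+2J_0^2m^2q)$. This gives the first bound.

At $\theta=0$ the variables are independent, so $Z^{(k)}(0)=0$ whenever $2k<d$. Taylor's formula gives the second bound. ∎

For a set $\mathcal I$ of at most two sites, let $\langle\cdot\rangle_{\mathcal I}$ refer to the network in which the rows $J_i$, $i\in\mathcal I$, are set to zero. Replicas are independent trajectories with the same couplings. The overlap of two configurations is $q(v,w)=v\cdot w/N$.

**Lemma 2.** *Fix $n$ and $0<\epsilon<1/2$, and run $n$ replicas of this network up to time $t$. For large $N$, with probability at least $1-e^{-N^\epsilon}$ over couplings and trajectories, all pairwise overlaps among the $m=n(t+1)$ configurations are at most $\delta=N^{-1/2+\epsilon}$ in absolute value.*

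*Proof.* Reveal the configurations one by one in order of time, without revealing $J$. Suppose that all overlaps so far are at most $\delta$. Let the next configuration be the successor $v^+$ of $v$, and let $w$ range over the configurations whose successors $w^+$ are already revealed.

The likelihood factorizes over the rows of $J$, so the spins $v_i^+$ are conditionally independent. For $i\notin\mathcal I$ their conditional means are
$$\frac{\mathbb E\big[\tanh(J_i\cdot v)\prod_w(1+w_i^+\tanh (J_i\cdot w))\big]}{\mathbb E\prod_w(1+w_i^+\tanh (J_i\cdot w))}=x\sum_wq(v,w)\,w_i^++O(m^4\delta^2).$$
Here $\mathbb E$ integrates over $J_i$ only. We have used Lemma 1 to expand the numerator to first order and the denominator to zeroth order.

The conditional mean of the overlap of $v^+$ with a revealed configuration $w'$ is therefore
$$x\sum_wq(v,w)\,q(w^+,w')+o(\delta).$$
At most one term has $w^+=w'$, and the others are at most $\delta^2$. Since $m=N^{o(1)}$, the mean is at most $(x+o(1))\delta$ in absolute value. As $x<1$, Hoeffding's inequality bounds the probability that this overlap exceeds $\delta$ by $2e^{-N^{2\epsilon}/K}$. The same bound holds for the independent uniform initial configurations. Now sum over the pairs. ∎

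Fix $u\le t$. Restoring row $i$ multiplies the law of the path up to time $u$ by
$$\Lambda_i=\prod_{u'<u}[1+s_i(u'+1)\tanh H_i(u')],$$
where $H_i$ is always computed with the original row. We write $X\prec Y$ if, for all $\epsilon,A>0$, the event $|X|>N^\epsilon Y$ has probability at most $N^{-A}$ for large $N$, uniformly in sites and times.

**Lemma 3.** *For each $i\in\mathcal I$, let $F_i$ be either $\Lambda_if(H_i(u))$, with $f$ a listed function of rank $d_i$, or $\Lambda_i-1$, in which case put $d_i=1$. Let $F=\prod_{i\in\mathcal I}F_i$ and $d=\sum d_i$. Then*
$$\big\|\langle F\,s(u)^{\otimes p}\rangle_{\mathcal I}\big\|_F\prec N^{(p-d)/4}\quad(p=0,1,2),\qquad \langle FY\rangle_{\mathcal I}\prec N^{-d/4}\langle Y^2\rangle_{\mathcal I}^{1/2},$$
*for any function $Y$ of $s(u)$ and of the rows outside $\mathcal I$.*

*Proof.* Write the $2k$th powers using $2k$ replicas. Their law does not depend on the rows in $\mathcal I$, so we can integrate over these rows first. This produces $\Phi=\mathbb E_{J_{\mathcal I}}\prod_{\alpha=1}^{2k}F^\alpha$, which factorizes over $i\in\mathcal I$.

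By telescoping, $\Lambda_i-1$ is a sum of at most $t$ products, each with one factor of rank one. On the event of Lemma 2, Lemma 1 thus gives $|\Phi|\le Kt^{4k}(m^2\delta)^{kd}$. Off that event $|\Phi|\le K4^m$, which is harmless because $m=N^{o(1)}$. Hence
$$\mathbb E\langle\Phi^2\rangle_{\mathcal I}\le N^{-kd+O(\epsilon)}.$$

For the first bound, $\Phi$ is multiplied by $\prod_{l\le k}(s^{2l-1}(u)\cdot s^{2l}(u))^p$. By Lemma 2, this factor has mean square at most $N^{kp+O(\epsilon)}$. For the second bound, normalize $\langle Y^2\rangle_{\mathcal I}=1$. Then $\Phi$ is multiplied by $\prod_\alpha Y^\alpha$, which has mean square one. The Cauchy–Schwarz and Markov inequalities finish the proof, since $k$ and $\epsilon$ are arbitrary. ∎

*Proof of Proposition 1.* Let $R=\langle\psi(H)s^T\rangle$ at time $u$, so that $D=MC+R$. A superscript $(i)$ refers to the average $\langle\cdot\rangle_{\{i\}}$. For $i\ne j$, Lemma 3 gives
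$$|R_i|\prec N^{-1/2},\qquad\langle\psi(H_i)\psi(H_j)\rangle\prec N^{-3/2},\qquad\langle H_i^2\rangle-J_0^2\prec N^{-1/2},$$
$$\|C-C^{(i)}\|\prec N^{1/4},\qquad|R_j-R_j^{(i)}|\prec N^{-3/4}.$$
The last two use the factor $\Lambda_i-1$, with $(p,d)=(2,1)$ and $(1,4)$ respectively.

Put $E(u)=C(u+1)-(1-x)I-MC(u)M^T$. Off the diagonal, $E$ agrees with $RM^T+MR^T+\langle\psi(H)\psi(H)^T\rangle$. Its diagonal entries are $x-a_0^2\langle H_i^2\rangle$. Therefore
$$\|E(u)\|\le4\|M\|\,\|R(u)\|+O_\prec(N^{-1/2}).$$

Bai and Yin [16] proved that $\limsup_N\|M^k\|\le(k+1)x^{k/2}$ almost surely, for each $k$. We may thus choose $k_0$ so that the event $\Omega=\{\|M\|\le2,\ \|M^{k_0}\|\le1/2\}$ has probability tending to one. On $\Omega$ we have $\|M^k\|\le K2^{-k/k_0}$ for all $k$. Iterating the definition of $E$ gives, on $\Omega$,
$$\max_{u\le t+1}\|C(u)-\Sigma(u)\|\le K\max_{u\le t}\|R(u)\|+O_\prec(N^{-1/2}).\tag{5}$$
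Since $\|R\|_F\prec1$, it follows that $\|C\|\prec1$ and $\|C^{(i)}\|\prec N^{1/4}$ on $\Omega$.

Now apply the second bound of Lemma 3 with $\mathcal I=\{i\}$ and $Y=s\cdot R_j^{(i)}$. On $\Omega$,
$$R_i\cdot R_j^{(i)}\prec N^{-3/4}\|C^{(i)}\|^{1/2}|R_j^{(i)}|\prec N^{-9/8}.$$
Also $R_i\cdot(R_j-R_j^{(i)})\prec N^{-5/4}$. The absolute row sums of $RR^T$ are therefore $\prec N^{-1/8}$, so $\|R\|\prec N^{-1/16}$ on $\Omega$. Together with (5), this proves both claims. ∎

From here on we use only the conclusions of Proposition 1 at times $t$ and $t+1$. By Rudelson's inequality [17], $L$ independent samples of a vector with squared length $O(N)$ and bounded covariance determine that covariance to accuracy $O(\sqrt{N\log N/L})$ in operator norm, once $L\ge N\log N$. All results below therefore hold also for empirical correlations from $L\gg N\log N$ trials.

## 3 The systematic error term $\Xi$

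Both (2) and (3) multiply each row of $B$ by a positive number. When the rows have nearly equal lengths, these numbers can be found explicitly.

**Lemma 4.** *Suppose that $\max_i\big||B_i|^2-b\big|\to0$ with $0<b<2/\pi$, and that $\max_i|\sum_jB_{ij}|=o(\sqrt P)$. The following hold for large $N$.*

*(a) Equation (2) has a unique solution, whose gains tend uniformly to $a(G^{-1}(b))$. This needs only the first hypothesis, and holds also for $P=N$.*

*(b) If $b/\phi<2/\pi$, then (3) has a solution. The gains of all its solutions tend uniformly to $a(G^{-1}(b/\phi))$.*

*(c) If $b/\phi>2/\pi$, then (3) has no solution.*

*Proof.* Put $b_i=|B_i|^2$ and fix $v\ge0$. The equation $a(|X_i|^2+v)X_i=B_i$ is equivalent to $X_i=B_i/a(\Delta)$, where $\Delta>v$ and
$$(1-v/\Delta)\,G(\Delta)=b_i.$$
The left side increases strictly from $0$ to $2/\pi$. There is thus a unique root $\Delta(b_i,v)$, which is continuous and strictly increasing in both arguments. Taking $v=0$ proves (a).

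Call the resulting matrix $X(v)$. The solutions of (3) correspond to the roots of $v=(N-P)\operatorname{var}X(v)$. By the hypothesis on row sums and the Cauchy–Schwarz inequality,
$$\operatorname{var}X(v)=(1-o(1))\,P^{-2}\sum_i|X_i|^2,$$
uniformly in $v$. A root must therefore be positive, and the equation reads
$$\frac1P\sum_i\vartheta(b_i,v)=(1+o(1))\frac{\phi}{1-\phi},\qquad\vartheta(b,v)=\frac{\Delta(b,v)-v}{v}=\frac{b}{G(\Delta(b,v))-b}.\tag{6}$$
The first expression shows that $\vartheta$ increases with $b$. The second shows that it decreases strictly with $v$, from $\infty$ to $b/(2/\pi-b)$. In case (c) this last value exceeds $\phi/(1-\phi)$, so there is no root.

In case (b) there is a unique $v_*$ with $\vartheta(b,v_*)=\phi/(1-\phi)$, and it satisfies $G(\Delta(b,v_*))=b/\phi$. For each small $\epsilon>0$ and large $N$, the left side of (6) is too large on $v\le v_*-\epsilon$ and too small on $v\ge v_*+\epsilon$. By continuity a root exists, and all roots tend to $v_*$. ∎

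Proposition 1 gives $\|DC^{-1}-M\|\to0$, and $\max_i\big||M_i|^2-x\big|\to0$ by Gaussian concentration. Part (a) then shows that $J^F$ exists with probability tending to one and that $\|J^F-J\|\to0$. For a partially observed network, $b$ depends on the other error term.

## 4 The non-systematic error term $\Gamma$

Starting from $r_0\equiv1$, define functions on $(0,1)$ by
$$r_{t+1}(\phi)=1-x+x(1-y)\,r_t(y),\qquad\text{where}\quad\phi=y+\frac{(1-x)\,y}{x(1-y)\,r_t(y)}.\tag{7}$$
The proof below shows that $y\in(0,\phi)$ is unique, that the $r_t$ are smooth, and that they converge to a smooth $r_\infty$. It also identifies $r_t(\phi)$ as the mean variance of a hidden spin that remains after linear regression on the visible spins.

**Theorem 1.** *In the setting of Section 1, let*
$$\gamma=\gamma_t(\phi)=-(1-\phi)\,\frac{r_t'(\phi)}{r_t(\phi)}.\tag{8}$$
*Then*
$$\|B-a_0(J_{ss}+\Gamma)\|\to0,\qquad\frac{\|\Gamma\|_F^2}{\|J_{ss}\|_F^2}\to\gamma,\qquad\frac{\operatorname{tr}(\Gamma J_{ss}^T)}{\|J_{ss}\|_F^2}\to0.$$
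*The empirical law of the pairs $\sqrt N(J_{ij},\Gamma_{ij})/J_0$, $i,j\le P$, converges to that of $(z,\sqrt\gamma\,z')$, where $z,z'$ are independent standard Gaussians.*

*Proof.* On $\Omega$ we have $(1-x)I\preceq\Sigma(t)\preceq KI$. Put $W=\Sigma_{\sigma s}\Sigma_{ss}^{-1}$ and $\tilde\Gamma=J_{s\sigma}W$. By Proposition 1,
$$\|\Gamma-\tilde\Gamma\|\to0,\qquad\|B-a_0(J_{ss}+\tilde\Gamma)\|\to0.$$
This proves the first claim and lets us work with $\tilde\Gamma$.

*Freeness.* Let $\Pi$ project on the visible coordinates, and write the polar decomposition $M=US$. Here $U$ is Haar orthogonal and independent of $S$, and the law of $S$ is invariant under orthogonal conjugation. By asymptotic freeness of Haar orthogonal matrices [18], normalized traces of polynomials in $U,U^T,S,\Pi$ converge to those of three free elements. We denote these by the same letters and their trace by $\tau$. In the limit, $U$ is a Haar unitary, $\tau(\Pi)=\phi$, and $S^2/x$ has the Marchenko–Pastur law of ratio one.

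Conjugates of a free algebra by different powers of a Haar unitary are free [19]. Hence all the elements $S_k=U^kSU^{-k}$ and $\Pi_k=U^k\Pi U^{-k}$ are free. Since $MXM^*=S_1UXU^*S_1$, the limit $\Sigma_t$ of $\Sigma(t)$ is a polynomial in $S_1,\dots,S_t$. It is therefore free from $S$ and from $\Pi$. Moreover, $M^*\Pi M=S_0\Pi_{-1}S_0$ is free from the pair $(\Sigma_t,\Pi)$. It follows that
$$\frac1N\operatorname{tr}(\Pi MYM^T\Pi)\to x\phi\,\tau(Y)\tag{9}$$
for every polynomial $Y$ in $\Sigma$, $\Pi$ and $\Sigma_{ss}^{-1}$. Blocks are padded with zeros, and the inverse is handled by uniform polynomial approximation.

These statements extend to $t=\infty$. Indeed, on $\Omega$,
$$\Sigma(t)=(1-x)\sum_{k<t}M^k(M^T)^k+M^t(M^T)^t$$
is within $K2^{-k/k_0}$ of $\Sigma(k)$ for all $t\ge k$. In the limit algebra $\|M^k\|\le(k+1)x^{k/2}$, so $\Sigma_t$ converges in norm to a solution $\Sigma_\infty$ of (4). This element depends continuously on $x\in(0,2/\pi]$.

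Freeness, with $\tau(S^2)=x$ and $\tau(S^4)=2x^2$, also gives
$$\tau(\Sigma_t)=1,\qquad\mu_{t+1}=1+x^2\mu_t,\qquad\text{where }\mu_t=\tau(\Sigma_t^2).\tag{10}$$

Apply (9) to $Y=\Pi$, $W$ and $WW^T$. The second has trace zero. We obtain the third claim of the theorem, together with
$$\|\Gamma\|_F^2/\|J_{ss}\|_F^2\to\tau(WW^*)/\phi.$$

*The size of $W$.* Related formulas for random compressions appear in the theory of sketching [21]. For a positive element $A$, define $\omega_A(y)>0$ and $r_A(y)$ by
$$\tau\big(A(A+\omega_A(y))^{-1}\big)=y,\qquad r_A(y)=\frac{y\,\omega_A(y)}{1-y},$$
for $y$ between zero and the trace of the range projection of $A$. Thus $1/r_A(y)$ is the $S$-transform of $A$ at $-y$. For free positive $A,A'$, one has $r_{A^{1/2}A'A^{1/2}}=r_Ar_{A'}$ on the common domain [20]. For $S^2$ and for $Q=1-\Pi$, the functions are $x(1-y)$ and $(1-\phi-y)/(1-y)$ respectively.

Write $\Sigma=\Sigma_t$. The Schur complement $T=\Sigma_{\sigma\sigma}-\Sigma_{\sigma s}\Sigma_{ss}^{-1}\Sigma_{s\sigma}$ is the inverse of $A=Q\Sigma^{-1}Q$ on the range of $Q$. By multiplicativity,
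$$\tau\big(Q(A+\omega_A(y))^{-1}\big)=\frac{1-\phi-y}{\omega_A(y)}=\frac{1-y}{\omega_{\Sigma^{-1}}(y)}.$$
Let $y\uparrow1-\phi$, and note that $\omega_{\Sigma^{-1}}(1-\phi)=1/\omega_\Sigma(\phi)$. This gives
$$\tau(T)=\phi\,\omega_\Sigma(\phi)=(1-\phi)\,r_\Sigma(\phi).\tag{11}$$

Put $\omega=\omega_\Sigma(\phi)$. The element $\Theta=\Sigma(\Sigma+\omega)^{-1}$ has mean $\phi$, and we call its variance $V$. Replace $\Sigma$ by $\Sigma+\epsilon$ in (11) and differentiate at $\epsilon=0$. The derivative of $T$ is $Q+WW^*$. Implicit differentiation gives
$$\partial_\epsilon\omega=\frac{\tau((1-\Theta)^2)}{\tau(\Theta(1-\Theta))}=\frac{(1-\phi)^2+V}{\phi(1-\phi)-V}.$$
Consequently
$$\frac{\tau(WW^*)}{\phi}=\frac{V}{\phi\,[\phi(1-\phi)-V]}=-(1-\phi)\frac{r_\Sigma'(\phi)}{r_\Sigma(\phi)}.\tag{12}$$
The last equality uses $\omega\,d\phi/d\omega=-\tau(\Theta(1-\Theta))$. In particular $r_\Sigma$ is smooth and nonincreasing, with $r_\Sigma(0+)=\tau(\Sigma)=1$. Both $r_\Sigma$ and (12) are continuous under the norm limit $\Sigma_t\to\Sigma_\infty$.

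*The recursion.* It remains to check that $r_t:=r_{\Sigma_t}$ obeys (7). The spectral equation behind this step goes back to [10]; see also [14].

The element $Y=M\Sigma_tM^*$ has trivial kernel, and
$$r_Y(y)=\rho(y):=x(1-y)\,r_t(y).$$
Choose $y$ so that $\omega_Y(y)=\omega_{\Sigma_{t+1}}(\phi)+1-x$. The resolvents of $Y$ and $\Sigma_{t+1}$ at these points coincide. Calling their trace $g$, we have
$$g\,\omega_Y(y)=1-y,\qquad g\,\omega_{\Sigma_{t+1}}(\phi)=1-\phi,\qquad g\,\rho(y)=y,\qquad g\,r_{t+1}(\phi)=\phi.$$
Subtracting gives $(1-x)g=\phi-y$, and (7) follows. Since $\rho$ is decreasing, $\phi$ is a strictly increasing function of $y$.

*The joint law.* Let $X$ be a fixed linear combination of $J_{ss}$ and $\tilde\Gamma$. Its law is invariant under orthogonal conjugation. Its normalized trace has a deterministic limit and is odd in $J$, so that limit is zero.

Conjugate $X$ by an independent Haar matrix whose first four columns are obtained by Gram–Schmidt from standard Gaussian vectors $g_1,\dots,g_4$. Since $g_l^TXg_l=o(P)$, the entries $(1,2)$ and $(3,4)$, multiplied by $\sqrt P$, equal
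$$g_1^TXg_2/\sqrt P+o(1)\qquad\text{and}\qquad g_3^TXg_4/\sqrt P+o(1).$$
Conditioning on $g_1,g_3$ shows that these tend to independent centred Gaussians of variance $\lim\|X\|_F^2/P$. By exchangeability, the empirical characteristic function of the entries converges in mean square. The moments computed above identify the limit. ∎

The limiting squared correlation between the entries of $B$ and those of $J_{ss}$ is thus $1/(1+\gamma)$. We now bound it.

**Theorem 2.** *For all $J_0>0$ and $1\le t\le\infty$, the function $\gamma_t$ has strictly negative derivative on $(0,1)$, with*
$$\gamma_t(0+)=x^2+x^4+\dots+x^{2t},\qquad\gamma_t(1-)=0.$$
*Moreover,*
$$\frac{\gamma_t(\phi)}{1+\gamma_t(\phi)}\le x^2(1-\phi)<\frac4{\pi^2}(1-\phi).\tag{13}$$
*The constant $4/\pi^2$ cannot be lowered.*

*Proof.* As $\phi\to0$ we have $\omega\to\infty$ and $\Theta\sim\Sigma/\omega$, so (12) tends to $\mu_t-1$. This is the stated sum, by (10). As $\phi\to1$ we have $1-\Theta\sim\omega\Sigma^{-1}$, whence
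$$\frac{\gamma_t(\phi)}{1-\phi}\to\frac{\tau(\Sigma_t^{-2})}{\tau(\Sigma_t^{-1})^2}-1>0.\tag{14}$$
Taking $t=\infty$, $\phi\to0$ and $J_0\to\infty$ shows that the constant in (13) is optimal.

*Monotonicity.* In (7), put
$$\beta=\frac y\phi=\frac{\rho(y)}{1-x+\rho(y)},\qquad\ell=-\frac{\rho'(y)}{\rho(y)}=\frac{1+\gamma_t(y)}{1-y}.$$
Then $-d\log r_{t+1}/dy=\beta\ell$ and $d\phi/dy=[1+y(1-\beta)\ell]/\beta$. Therefore
$$\frac1{\gamma_{t+1}(\phi)}=\frac{1+\zeta}{\beta^2\,(1+\gamma_t(y))}+\frac\zeta\beta,\qquad\zeta=\frac{(1-\beta)\,\phi}{1-\phi}.\tag{15}$$
As $\phi$ increases, $y$ increases, $\beta$ decreases, and $\zeta$ has strictly positive derivative. If $\gamma_t$ is nonincreasing, it follows that $\gamma_{t+1}'<0$. Induction from $\gamma_0=0$ covers finite $t$. The limit $\gamma_\infty$ is then nonincreasing, and one more application of (15) gives $\gamma_\infty'<0$.

*The bound.* Put $\eta_t=\gamma_t/[(1+\gamma_t)(1-\phi)]$. We must show that $\eta_t\le x^2$. Let
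$$\kappa_0=\frac{1-x}{x},\qquad\kappa=\frac{\kappa_0}{r_t(y)},$$
and note that $\kappa_0^2>(\pi/2-1)^2>0.3$. Substitute $\beta=(1-y)/(1-y+\kappa)$ and $1/(1+\gamma_t(y))=1-(1-y)\eta_t(y)$ in (15). The result is
$$\frac1{\eta_{t+1}(\phi)}=\frac{\kappa^2}{(1-y)^2}+2(1-y+\kappa)-\eta_t(y)\,(1-y+\kappa)^2.\tag{16}$$

For $t=0$ we have $\eta_0=0$ and $\kappa=\kappa_0$. Using $(1-y)^{-2}\ge1+2y+3y^2$, the right side is at least $x^{-2}+1-1.4y+0.9y^2$, which exceeds $x^{-2}$.

For $t\ge1$, set $\nu=0$ if $x\le3/5$ and $\nu=1/4$ otherwise. We claim that
$$r_t(\phi)\le1-\nu\phi\qquad(0<\phi<1).$$
Only the case $x>3/5$, $r_t(\phi)>3/4$ needs proof. In the step from $t-1$ to $t$ we then have $\beta=1-(1-x)/r_t(\phi)\ge7/15$. Hence (7) gives $r_t(\phi)\le1-x\beta\phi\le1-\phi/4$, as claimed. In particular $\kappa\ge\kappa_0(1+\nu y)$.

Assume now that $\eta_t\le x^2$, and replace $\eta_t$ by $x^2$ in (16). The resulting lower bound increases with $\kappa$, so we may also replace $\kappa$ by $\kappa_0(1+\nu y)$. Then $1-y+\kappa=1/x-\lambda y$, with $\lambda=1-\nu\kappa_0\in(0,1]$. Expanding gives
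$$\frac1{\eta_{t+1}(\phi)}\ge\frac1{x^2}+2y\,\big[(1+\nu)\kappa_0^2-(1-x)\big]+y^2\,\big[3\kappa_0^2-x^2\big].$$
The second bracket is positive. The first is nonnegative exactly when $(1+\nu)(1-x)\ge x^2$. This holds for $\nu=0$, $x\le3/5$, and for $\nu=1/4$, $x<2/\pi<0.64$. The induction is complete, and $t=\infty$ follows by taking limits. ∎

Let us compare this with [2]. Reading $\operatorname{var}(\mathbf a)$ there as the mean square of the gains, their most refined estimate is $\gamma\approx(1-\phi)x^2/(1-x^2)$. By Theorem 2, it is exact for $t=\infty$ in the limit $\phi\to0$, and strictly too large at every $\phi\in(0,1)$.

Theorem 1 also gives the limiting fraction of couplings that $B$ infers with the wrong sign, namely $\pi^{-1}\arctan\sqrt\gamma$. By (13), this is below $\pi^{-1}\arcsin(2/\pi)<0.22$.

## 5 The phase diagram

We can now return to equations (2) and (3). Write $\mathcal E(X)=\|X-J_{ss}\|_F^2/\|J_{ss}\|_F^2$ for the relative error of an estimate $X$. By Theorem 1, for any constant $k$,
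$$\mathcal E\big(k(J_{ss}+\Gamma)\big)\to(k-1)^2+k^2\gamma=\frac{\gamma}{1+\gamma}+(1+\gamma)\Big(k-\frac1{1+\gamma}\Big)^2.\tag{17}$$

**Theorem 3.** *In the setting of Section 1, the following hold with probability tending to one.*

*(a) Equation (2) has a unique solution, and*
$$\|J^P-k_P(J_{ss}+\Gamma)\|\to0,\qquad k_P=\frac{a_0}{a\big(G^{-1}(\phi x(1+\gamma))\big)}<1.$$

*(b) If $x(1+\gamma)<2/\pi$, equation (3) has a solution. Uniformly over its solutions,*
$$\|J^C-k_C(J_{ss}+\Gamma)\|\to0,\qquad k_C=\frac{a_0}{a\big(G^{-1}(x(1+\gamma))\big)}>1.$$

*(c) If $x(1+\gamma)>2/\pi$, equation (3) has no solution.*

*For $t=\infty$, define $J_*$ by*
$$G(J_*^2)=\frac{\sqrt{\pi^2+16}-\pi}{4}.$$
*If $J_0\le J_*$, case (b) holds for every $\phi$. If $J_0>J_*$, there is a unique $\phi_c(J_0)\in(0,1)$ such that (b) holds for $\phi>\phi_c$ and (c) holds for $\phi<\phi_c$. For some positive constants $c(J_0)$ and $c'$,*
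$$k_C\sim c(J_0)\,(\phi-\phi_c)^{-1/2}\quad(\phi\downarrow\phi_c),\qquad1-\phi_c\sim c'J_0^{-2}\quad(J_0\to\infty).$$

*Proof.* Let $\tilde B=a_0(J_{ss}+\tilde\Gamma)$. Then $\|\tilde B\|_F^2/P\to b:=\phi x(1+\gamma)$. By (13) we have $1/(1+\gamma)>\phi$, so $b<x<2/\pi$.

Suppose that a random matrix $X$ has bounded norm and is invariant under orthogonal conjugation. For fixed unit vectors $e,e'$ and $\epsilon>0$, concentration on the orthogonal group gives
$$\big|e^TXe'-(e\cdot e')\operatorname{tr}X/P\big|\le\epsilon$$
outside an event of probability exponentially small in $P$. We work on $\Omega$, which is itself invariant. Apply the bound to $\tilde B\tilde B^T$ with $e=e'=e_i$, and to $\tilde B$ with $e=e_i$ and $e'=(1,\dots,1)/\sqrt P$. A union bound verifies both hypotheses of Lemma 4 for $\tilde B$. They pass to $B$ because $\|B-\tilde B\|\to0$. Parts (a)–(c) follow.

For $t=\infty$, Theorem 2 shows that $x(1+\gamma)$ decreases strictly from $x/(1-x^2)$ to $x$ as $\phi$ goes from $0$ to $1$. Solving $x/(1-x^2)=2/\pi$ gives $J_*$, and the existence and uniqueness of $\phi_c$ follow.

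For the asymptotics, use
$$G(\Delta)=\frac2\pi\Big(\int_0^\infty\frac{e^{-h^2/2\Delta}}{\cosh^2h}\,dh\Big)^2=\frac2\pi\Big(1-\frac{\pi^2}{12\Delta}+O(\Delta^{-2})\Big).$$
Since $\gamma'(\phi_c)<0$, the variance $\Delta_C=G^{-1}(x(1+\gamma))$ is asymptotic to a positive multiple of $(\phi-\phi_c)^{-1}$. The first asymptotic relation follows from $k_C^2=a_0^2\Delta_C/G(\Delta_C)$.

As $J_0\to\infty$, we have
$$\gamma(\phi_c)=\frac{2}{\pi x}-1\sim\frac{\pi^2}{12J_0^2}.$$
For each fixed $\phi<1$, $\gamma(\phi)$ has a positive limit as $x\to2/\pi$, so monotonicity forces $\phi_c\to1$. The convergence in (14) is uniform for $x$ near $2/\pi$, and its limit is continuous there. This gives the second relation. ∎

The transition has a simple cause. The number $G(\Delta)$ is the share of a spin's variance explained linearly by a Gaussian field, and this share cannot reach $2/\pi$. Equation (3) extrapolates the length of a visible row to the whole network, including the part that is due to $\Gamma$. It therefore asks for the share $x(1+\gamma)$, which may be unattainable.

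The correction becomes harmful before it disappears. By (17), it improves on $J^P$ exactly when
$$k_P+k_C<\frac2{1+\gamma},\tag{18}$$
and this fails near the critical line, where $k_C$ diverges.

Numerical evaluation of the formulas at $t=\infty$ gives $J_*\approx1.58$ and $\phi_c(2)\approx0.35$. For $\phi\to0$, the two sides of (18) cross at $J_0\approx0.98$. This suggests that the loss of improvement reported in [2] at $J_0=1$ is the smooth crossover (18), with the singularity lying at stronger coupling.

Equation (17) shows that the best slope is $1/(1+\gamma)<1$, so the correction always overshoots. The best slope can be found without knowing $N$ or $J_0$. Earlier work has used the spread of covariances to estimate coupling strength at a given network size [22], and the rank of a matrix of transients to estimate the size [23]. Here both follow from three visible statistics:
$$c_0=\frac{\|C_{ss}(t)-I\|_F^2}{P},\qquad c_1=\frac{\|C_{ss}(t+1)-I\|_F^2}{P},\qquad d=\frac{\|D_{ss}(t)\|_F^2}{P}.$$

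**Corollary.** *In the setting of Section 1, let $\hat x=c_1/d$ and $\hat\phi=d^2/c_1-c_0$. Then $G^{-1}(\hat x)\to J_0^2$ and $P/(\hat\phi N)\to1$. The estimate*
$$J^\star=\frac{\hat\phi\,\hat x\,P}{a(G^{-1}(\hat x))\,\|B\|_F^2}\,B$$
*is defined with probability tending to one, for every $J_0$ and $\phi$, and satisfies*
$$\mathcal E(J^\star)\to\frac{\gamma}{1+\gamma}<\frac4{\pi^2}(1-\phi).$$
*No scalar multiple of $B$ has a smaller limiting error.*

*Proof.* Freeness of $\Sigma_t$ and $\Pi$, together with (10), gives $c_0\to\phi(\mu_t-1)$ and $c_1\to\phi x^2\mu_t$. Equation (9) with $Y=\Sigma\Pi\Sigma$ gives $d\to\phi x\mu_t$. Hence $\hat x\to x$ and $\hat\phi\to\phi$. The factor multiplying $B$ tends to $1/[a_0(1+\gamma)]$, and (17) applies. ∎

## 6 Discussion

In this paper we have computed both error terms of [2] for fully asymmetric Gaussian networks of any coupling strength. The non-systematic term stays bounded: its limiting variance is less than $4/(\pi^2-4)\approx0.68$ times that of the couplings. Ignoring the hidden units therefore always leaves a limiting correlation above $0.77$ with the true couplings, and more than $78\%$ of the signs are right.

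What breaks down at strong coupling is the self-consistent rescaling. It ceases to exist once a fraction of order $J_0^{-2}$ of the spins is hidden. Both the bound and the breakdown come from the ceiling $2/\pi$ on the linear response of a binary unit. The same ceiling limits the correlations that hidden units can create and the gains that equation (3) can accommodate.

Our results have definite limits. They concern averages over repeated trials at times $N^{o(1)}$. The simulations of [2] instead use time averages along one long trajectory. We expect the $t=\infty$ formulas to describe those too, but have not proved it. We have analysed the mean field estimator rather than maximum likelihood, and we make no claim about solvability exactly on the critical line. External fields would make the gains vary from row to row, and it would be interesting to know whether the most strongly driven units then decide where the correction fails.
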